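# The order of a multi-iterate secant method as a function of its population size

Claude

*Autonomous unpublished manuscript*

## Abstract

Bierlaire, Crittin and Thémans fit the linear model of a quasi-Newton iteration to the last $p$ iterates by weighted least squares, and conjecture superlinear convergence. We determine how the speed depends on $p\ge n$ at a regular root of $n\ge2$ equations with Lipschitz Jacobian. Nothing is assumed about the linear independence of the steps.

With their inverse-square weights, a constant stabilization tolerance and bounded a priori matrices, the worst r-order $t_{n,p}$ of a q-linearly convergent run satisfies $t_{n,p}^{\,n}\asymp\min(p-n+2,\ n/\log n)$. For $p\ge3n$ it equals the classical order of the sequential secant method. Under bounded proportional noise of small known level $\alpha$, with adapted weights, a large tolerance and a priori matrices near the Jacobian, the worst linear rate is of exact order $\alpha^{1-(n-1)/p}$. The examples proving sharpness use a priori matrices that vary along the run.

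The conjecture is false for bounded weights. For the inverse-square weights, we prove local q-superlinear convergence of the update form when the stabilization commutes with the normal matrix and its tolerance grows logarithmically.

## 1 Introduction

We study the solution of

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

by methods that spend one evaluation of $F$ per iteration. Bierlaire, Crittin and Thémans (2005) keep a population of $p$ previous iterates and calibrate a linear model on it by least squares. Unlike interpolation, this allows $p>n$. They prove local linear convergence for bounded weights, run their experiments with unbounded ones, and conjecture a superlinear rate. They also suggest that a larger population reduces the effect of noise, and name the noisy case as their main open question.

It is not obvious that more than $n$ previous iterates can help. The last $n$ already determine a linear model, and older points are less accurate. We show that the additional points do help in the worst case, and we measure by how much.

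Let $\rho_n>1$ be the root of $t^{n+1}=t^n+1$. For the class of methods in Section 2.2, with $p\ge n\ge2$, we prove the following.

- **Exact values** (Theorems 4 and 8). With a constant tolerance and bounded a priori matrices, the worst r-order of a q-linearly convergent run satisfies
$$(p-n+2)^{1/(p+1)}\le t_{n,p}\le\min\{(p-n+2)^{1/n},\ \rho_n\},$$
and $t_{n,p}=\rho_n$ for $p\ge3n$. Going from $p=n$ to $p=3n$ therefore divides the asymptotic worst-case number of evaluations by a factor of order $\log n$.
- **Noisy values** (Theorems 6 and 9). Let the evaluation errors be at most $\alpha$ times the distance to the root, with $\alpha$ small and known. With a large tolerance and a priori matrices near the Jacobian, the worst local linear rate is $\alpha^{1-(n-1)/p}$ up to constants. The exponent is $1/n$ for $p=n$ and tends to $1$ as $p$ grows.
- **The conjecture** (Theorem 5 and Proposition 10). It fails for bounded weights. With the inverse-square weights and a constant tolerance, the update form can break down arbitrarily close to the root. With a logarithmic tolerance and a commuting stabilization, it converges locally and q-superlinearly, and obeys the lower bounds on the order given above.

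The upper bound on $t_{n,p}$ and the sharpness of the noise exponent concern the whole class, in which the a priori matrices may vary. We do not claim that each particular choice of these matrices attains them. Exact arithmetic is assumed throughout.

## 2 Quasi-Newton methods

Let $f_k$ be the value of $F$, possibly inexact, returned at $x_k$. We consider the undamped iteration

$$x_{k+1}=x_k+d_k,\qquad B_kd_k=-f_k. \tag{2}$$

For a root $x^*$, write $e_k=\|x_k-x^*\|$. A run stops if it reaches $x^*$, and statements about rates concern infinite runs. A run is *q-linearly convergent* if $e_{k+1}\le re_k$ for some $r<1$ and all large $k$. Its *r-order* is $\liminf_k(\log 1/e_k)^{1/k}$.

### 2.1 Secant methods

The method of Broyden (1965) interpolates at two iterates. It is locally q-superlinear (Broyden et al., 1973), with r-order at least $2^{1/(2n)}$ (Gay, 1979).

The sequential secant method (Wolfe, 1959; Barnes, 1965) interpolates at $n+1$ iterates. It has r-order at least $\rho_n$ if the last $n$ normalized steps stay uniformly linearly independent (Ortega and Rheinboldt, 1970). The iteration does not guarantee this hypothesis; see Birgin and Martínez (2020) for a recent discussion. Stabilized versions monitor the independence of the steps and replace or discard some of them (Gragg and Stewart, 1976; Gay and Schnabel, 1978; Martínez, 1978, 1979; Burdakov, 1983).

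Least squares models originate in electronic structure calculations (Vanderbilt and Louie, 1984; Johnson, 1988; Eyert, 1996). In the method studied here, the population is simply the last $p$ iterates, however degenerate their position.

Our analysis telescopes determinants of Gram matrices. This device is standard in stochastic regression (Lai and Wei, 1982), and determinants also serve as potentials for quasi-Newton updates (Byrd and Nocedal, 1989; Rodomanov and Nesterov, 2021). The additional difficulty here is the volume lost each time a point leaves the population.

### 2.2 Population-based approach

Let $I_k=\{\max(0,k-p),\dots,k-1\}$. For $i\in I_k$, put $s_i=x_k-x_i$ and $y_i=f_k-f_i$. These vectors and the weights $\omega_i$ depend on $k$. The class of Bierlaire et al. (2005, equation (10)) is

$$B_k=\operatorname*{argmin}_B\ \sum_{i\in I_k}\omega_i^2\|y_i-Bs_i\|^2+\|(B-B_k^0)G_k^{1/2}\|_F^2. \tag{3}$$

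Here $B_k^0$ is an *a priori matrix*, and $G_k$ is the stabilization that they denote by $\Gamma\Gamma^T$. In particular $B_0=B_0^0$. The *update form* takes $B_k^0=B_{k-1}$. One may also take a fixed matrix, or an approximate Jacobian at $x_k$. With the normal matrix $A_k=\sum_{i\in I_k}\omega_i^2s_is_i^T$, the solution of (3) satisfies

$$B_k(A_k+G_k)=B_k^0G_k+\sum_{i\in I_k}\omega_i^2y_is_i^T. \tag{4}$$

For a noise level $\alpha\in[0,1]$ we use the weights

$$\omega_i=\frac1{\|s_i\|(\alpha+\|s_i\|)}. \tag{5}$$

For $\alpha=0$ these are the weights of their experiments (their equation (46)).

The stabilization must satisfy, for a tolerance $\tau_k$ and a constant $\Lambda\ge1$,

$$A_k+G_k\succeq\tau_kI,\qquad 0\preceq G_k\preceq\Lambda\tau_kI. \tag{6}$$

The first condition is the one used in their Lemma 5. The second limits the size of the perturbation. Three rules satisfy (6):

- the *Tikhonov rule* $G_k=\tau_kI$;
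- the *spectral rule*, where $G_k$ is the positive part of $\tau_kI-A_k$;
- the *Cholesky rule*, which factors $A_k$ with diagonal pivoting and raises each pivot to at least $4^n\tau_k$. The multipliers have modulus at most one, so the inverse of the unit triangular factor has norm at most $2^n$. Thus (6) holds with $\Lambda=4^n$.

We call a stabilization *commuting* if $G_kA_k=A_kG_k$, as in the first two rules. For a fixed $\tau>0$, the tolerance is called *constant*, *logarithmic* or *relative* if, respectively,

$$\tau_k=\tau,\qquad \tau_k=\tau\big(1+\log(1+\|A_k\|)\big)^2,\qquad \tau_k=\tau(1+\|A_k\|).$$

The analysis of Bierlaire et al. uses a constant tolerance. The factorization of Schnabel and Eskow (1991), which inspired their rule, scales its tolerance with the matrix. For a relative tolerance we prove superlinear convergence, but no order.

## 3 Local convergence analysis

**Assumptions on the problem:**

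(P1) $F(x^*)=0$, and the Jacobian $J$ of $F$ at $x^*$ is nonsingular.

(P2) $\|F(x)-J(x-x^*)\|\le K\|x-x^*\|^2$ on a ball $\mathcal D$ centered at $x^*$, of radius at most $1$.

(P3) $\|f_k-F(x_k)\|\le\alpha e_k$ for all $k$.

**Assumptions on the algorithm:**

(A1) The iterates are given by (2), (3) and (5), with $p$ fixed.

(A2) Condition (6) holds with one of the three tolerances.

These assumptions are in force unless stated otherwise. Assumption (P2) holds if the Jacobian is Lipschitz continuous at $x^*$. The case $\alpha=0$ means exact values.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and

$$E_k=B_k-J,\qquad E_k^0=B_k^0-J,\qquad \delta_k=\alpha+e_k,\qquad R_k^2=\sum_{i\in I_k}\omega_i^2\|y_i-Js_i\|^2.$$

For $x_k\in\mathcal D$ we have

$$\|f_k-J(x_k-x^*)\|\le(1+K)e_k\delta_k. \tag{7}$$

By (2), $J(x_{k+1}-x^*)=J(x_k-x^*)-f_k-E_kd_k$. Hence

$$e_{k+1}\le\|J^{-1}\|\big((1+K)e_k\delta_k+\|E_kd_k\|\big). \tag{8}$$

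We need three lemmas, which are proved in the appendix.

**Lemma 1** *For every $k$,*

$$\|E_k(A_k+G_k)^{1/2}\|_F^2\le\Lambda\tau_k\|E_k^0\|_F^2+R_k^2. \tag{9}$$

*If the stabilization is commuting and $Q_k=A_k(A_k+G_k)^{-1}$, then also*

$$\|E_k\|_F^2\le\|E_k^0\|_F^2-\|E_k^0Q_k^{1/2}\|_F^2+R_k^2/\tau_k. \tag{10}$$

**Lemma 2** *Let $0<r<1$. Suppose that $x_i\in\mathcal D$ and $0<e_{i+1}\le re_i$ for all $i\in I_k$. Then $(1-r)e_i\le\|s_i\|\le2e_i$ for $i\in I_k$, and*

$$R_k\le R:=2\sqrt p\,(1+K)(1-r)^{-2}.$$

The third lemma relates the progress of the iteration to the volume spanned by the population. Define

$$z_k=\frac{d_k}{\delta_k\|d_k\|},\qquad M(i,k)=I+\sum_{l=i}^kz_lz_l^T,\qquad V(i,k)=\sqrt{\det M(i,k)},$$

and $\beta_k=\sqrt{\tau_k}\,(1+\|B_k^0\|)$.

**Lemma 3** *Suppose that $0<e_{k+1}\le re_k$ for all large $k$, where $r<1$. There is a constant $C$, depending only on $n,p,r,J,K,\tau,\Lambda$, such that for all large $i$ and $k$:*

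*(a) $e_{k+1}\le C\beta_k\,e_k\delta_k\,V(k-p,k)/V(k-p,k-1)$.*

*(b) If $0\le m\le p$, then $e_{i+m+1}\le C\beta_{i+1}\cdots\beta_{i+m}\;e_{i+1}\,\delta_i\cdots\delta_{i+m}\,V(i,i+m)$.*

*(c) If $n-1\le k-i\le p$ and $1\le l\le n$, then the $l$-th largest eigenvalue of $M(i,k)$ is at most $C\delta_{k-l+1}^{-2}$.*

*(d) If $n\le m\le p$, then*

$$e_{i+m+1}\le C\beta_{i+1}\cdots\beta_{i+m}\;e_{i+1}\,\delta_i\delta_{i+1}\cdots\delta_{i+m-n}. \tag{11}$$

In (11), each member of the population beyond the $n$-th contributes one more small factor.

**Theorem 4** *Let $\alpha=0$ and $p\ge n$, and let the tolerance be constant or logarithmic. Consider a q-linearly convergent run. Assume that the matrices $B_k^0$ are bounded, or that the update form is used with a commuting stabilization. Then:*

*(a) the r-order is at least $(m-n+2)^{1/(m+1)}$ for every integer $m$ with $n\le m\le p$;*

*(b) the r-order is at least $\rho_n$ if $p>2n-1+\rho_n^n$, and in particular if $p\ge3n$.*

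**Proof.** Put $a_k=\log(1/e_k)$. This sequence is eventually increasing, and $k=O(a_k)$. In the commuting update form, (10) and Lemma 2 give $\|B_k^0\|=O(\sqrt k)$. Lemma 2 also gives $\|A_k\|=O(e_{k-1}^{-2})$, so $\tau_k=O(a_k^2)$. In all cases, therefore, $\log\beta_k=o(a_k)$. Taking logarithms in (11), we obtain

$$\liminf_{i\to\infty}\frac{a_{i+m+1}}{a_i}\ge m-n+2\qquad(n\le m\le p). \tag{12}$$

This proves (a).

For (b), write $\rho=\rho_n$, so that $\rho^n(\rho-1)=1$. If $\rho^n\ge n+1$, then $\rho^n\le(1+\frac1{n+1})^n<n+1$, a contradiction. Hence

$$\rho^n<n+1, \tag{13}$$

and $p\ge3n$ implies the condition in (b).

That condition reads $p-2n+2>\rho^{n+1}=(1-1/\rho)^{-1}$. Fix $t\in(1,\rho)$ so close to $\rho$ that $\theta=1-1/t$ exceeds $1/(p-2n+2)$. By (12) with $m=p-n$,

$$a_{k-p}\le\theta a_{k-n+1}\qquad\text{for all large }k. \tag{14}$$

Define

$$D_k=\log V(k-p,k-1),\qquad \Delta_k=a_{k-1}+\dots+a_{k-n}-D_k,\qquad \ell_k=\log V(k-p,k)-D_{k+1}.$$

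Thus $\Delta_k$ measures the degeneracy of the population, and $\ell_k$ is the logarithmic volume lost when its oldest member leaves. Below, $C$ denotes various constants.

*Step 1: a loss requires degeneracy.* Let $\exp(2\mu_k)$ be the smallest eigenvalue of $M(k-p+1,k)$, so that $\mu_k\ge0$. Lemma 3(c), applied to all $n$ eigenvalues and then to the $n-1$ largest, gives

$$\Delta_{k+1}\ge-C,\qquad \Delta_{k+1}\ge a_{k-n+1}-\mu_k-C. \tag{15}$$

Since $\|z_{k-p}\|=\exp(a_{k-p})$, we get from (14) and (15)

$$\begin{aligned}\ell_k&=\tfrac12\log\big(1+z_{k-p}^TM(k-p+1,k)^{-1}z_{k-p}\big)\\&\le(a_{k-p}-\mu_k)_++1\ \le\ \theta(a_{k-n+1}-\mu_k)_++1\ \le\ \theta\Delta_{k+1}+C.\end{aligned} \tag{16}$$

*Step 2: a recurrence.* Lemma 3(a) states that

$$a_{k+1}\ge2a_k-(D_{k+1}+\ell_k-D_k)-o(a_k).$$

Substitute $D_{k+1}-D_k=a_k-a_{k-n}-\Delta_{k+1}+\Delta_k$, and use (16) and $1-\theta=1/t$. The result is

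$$a_{k+1}-\Delta_{k+1}/t\ \ge\ a_k-\Delta_k+a_{k-n}-o(a_k). \tag{17}$$

*Step 3: a potential.* Let

$$\Phi_k=a_k-\Delta_k/t+\sum_{l=1}^nt^{\,l-n-1}a_{k-l}.$$

By (17),

$$\Phi_{k+1}-t\Phi_k\ge(1+t^{-n}-t)a_k-o(a_k).$$

The right side is positive for large $k$, because $t<\rho$.

Next apply Lemma 3(b) with $i=k-n$ and $m=n-1$. Since $V(k-n,k-1)\le V(k-p,k-1)$, it gives $\Delta_k\le a_k-a_{k-n+1}+o(a_k)$. Hence $\Phi_k\ge(\theta-o(1))a_k>0$ for large $k$, and so $\Phi_k$ grows at least like $t^k$.

Finally, $\Phi_k\le Ca_k$ by (15). The r-order is therefore at least $t$, and we let $t$ tend to $\rho$. □

The next two theorems give conditions under which linear convergence need not be assumed. The first follows the bounded deterioration scheme of Broyden et al. (1973).

**Theorem 5** *Let $\alpha=0$ and $p\ge1$. Use the update form with a commuting stabilization and a logarithmic or relative tolerance. There is $\varepsilon>0$ such that, if $e_0\le\varepsilon$ and $\|B_0-J\|\le\varepsilon$, the run is well defined and converges q-superlinearly to $x^*$. If the tolerance is logarithmic and $p\ge n$, the run satisfies the conclusions of Theorem 4.*

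**Proof.** Let $\gamma=\|J^{-1}\|$. Suppose that $x_k\in\mathcal D$ and

$$\|E_k\|\le\frac1{8\gamma},\qquad(1+K)\delta_k\le\frac1{8\gamma}. \tag{18}$$

Then $\|B_k^{-1}\|\le2\gamma$. The identity

$$B_k(x_{k+1}-x^*)=E_k(x_k-x^*)+J(x_k-x^*)-f_k$$

and (7) give $e_{k+1}\le e_k/2$.

We prove (18) by induction. It holds at $k=0$ for small $\varepsilon$. If it holds before step $k$, then Lemma 2 with $r=1/2$ and (10) give

$$\|E_k\|_F^2\le\|E_0\|_F^2+R^2\sum_{i=1}^k\tau_i^{-1}.$$

Moreover $\|A_i\|\ge\|d_{i-1}\|^{-2}\ge4^{i-2}\varepsilon^{-2}$ for $1\le i\le k$. For both tolerances, the sum is therefore bounded, uniformly in $k$, by a quantity that tends to zero with $\varepsilon$. This closes the induction.

Summing (10) now shows that $\|E_{k-1}Q_k^{1/2}\|_F\to0$. We have $\|A_k+G_k\|=O(e_{k-1}^{-2})$ and

$$Q_k\succeq\frac{A_k}{\|A_k+G_k\|},\qquad A_k\succeq\frac{d_{k-1}d_{k-1}^T}{\|d_{k-1}\|^4}.$$

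Hence $\|E_{k-1}d_{k-1}\|=o(e_{k-1})$, and (8) gives q-superlinear convergence. The last assertion follows from Theorem 4. □

**Theorem 6** *Let $p\ge n$. There are $\tau_*,\varepsilon>0$ with the following property. Suppose that the tolerance is constant with $\tau\ge\tau_*$, that $\alpha\le\varepsilon$ and $e_0\le\varepsilon$, and that $\|B_k^0-J\|\le\varepsilon$ for all $k$. Then the run is well defined, $e_{k+1}\le e_k/2$ for all $k$, and*

$$\limsup_{k\to\infty}e_k^{1/k}\le C\alpha^{1-(n-1)/p}, \tag{19}$$

*where $C$ depends only on $n,p,J,K,\tau,\Lambda$. If $\alpha=0$, the run satisfies the conclusions of Theorem 4.*

**Proof.** If (18) holds before step $k$, then (9), (6) and Lemma 2 give

$$\|E_k\|_F^2\le\Lambda n\varepsilon^2+R^2/\tau.$$

The constant $R$ depends on neither $\tau$ nor $\alpha$. So (18) holds for all $k$ if $\tau_*$ is large and $\varepsilon$ is small, and then $e_{k+1}\le e_k/2$.

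The $\beta_k$ are bounded and $\delta_k\to\alpha$. Inequality (11) with $m=p$ gives $\limsup_k e_{k+p}/e_k\le C\alpha^{p-n+1}$, which implies (19). □

## 4 Worst-case results

We now construct runs that attain these bounds. In this section the tolerance is constant, $G_k$ is any fixed function of $A_k$ satisfying (6), $x^*=0$ and $J=I$.

The iterates will lie on the coordinate axes. Let $u_c$, $c\in\mathbb Z/n\mathbb Z$, be the coordinate vectors, and let $(c_k)_{k\ge0}$ be a sequence of axes. An index $k$ is a *repeat* if $c_i=c_k$ for some $i\in I_k$, and then $k'$ denotes the largest such $i$. Otherwise $k$ is *fresh*. Given $e_0$ and $\eta$, set

$$x_k=e_ku_{c_k},\qquad e_{k+1}=\begin{cases}\eta\,e_k&\text{if $k$ is fresh,}\\ \eta\,\delta_{k'}\,e_k&\text{if $k$ is a repeat.}\end{cases} \tag{20}$$

**Lemma 7** *There are $\eta_0,C>0$, depending only on $n,p,\tau,\Lambda$, with the following property. Let $0<\eta\le\eta_0$, and assume that either*

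*(i) $\alpha=0$ and $0<e_0\le\eta$; or*

*(ii) $0<\alpha\le\eta$, $0<e_0\le\eta\alpha$, and every chain $k,k',k'',\dots$ reaches a fresh index in at most $p$ moves.*

*Then the method generates the points (20) for some values $f_k$ and a priori matrices $B_k^0$ such that*

$$\|f_k-x_k\|\le C\eta\,\delta_ke_k,\qquad\|B_k^0-I\|\le C\eta,\qquad\|B_k-I\|\le C\eta.$$

The proof is in the appendix. To turn prescribed values into a function, suppose that $e_{k+1}\le e_k/2$ and $f_k-x_k=O(e_k^2)$. Take a smooth function $\chi$ supported in the ball of radius $1/4$, with $\chi(0)=1$, and put

$$F(x)=x+\sum_k(f_k-x_k)\,\chi\big((x-x_k)/e_k\big). \tag{21}$$

The terms have disjoint supports, first derivatives $O(e_k)$, and uniformly bounded second derivatives. So $F$ has a Lipschitz Jacobian, $F(0)=0$, $J=I$ and $F(x_k)=f_k$.

### 4.1 General behavior

Let $\alpha=0$. Define $t_{n,p}$ as the infimum of the r-orders of q-linearly convergent runs, over all problems satisfying (P1)–(P2) and all bounded sequences of a priori matrices.

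**Theorem 8** *Let $p\ge n\ge2$ and $N=\min(p-n+2,\ \rho_n^n)$. Then*

$$(p-n+2)^{1/(p+1)}\le t_{n,p}\le N^{1/n},\qquad N/5\le t_{n,p}^{\,n}\le N. \tag{22}$$

*Moreover $t_{n,p}<\rho_n$ if $p<n-2+\rho_n^n$, and $t_{n,p}=\rho_n$ if $p>2n-1+\rho_n^n$. The upper bound holds already for functions with Lipschitz Jacobian, with $x_0$ arbitrarily near $x^*$ and all $B_k^0$ arbitrarily near $J$.*

**Proof.** We use Lemma 7(i) and (21), and write $a_k=\log(1/e_k)$.

First take $c_k=k$. Every $k\ge n$ is a repeat with $k'=k-n$, so

$$a_{k+1}=a_k+a_{k-n}+\log(1/\eta).$$

This run has r-order $\rho_n$.

Next let $j=p-n+1$. If $j\ge n$, then $N=\rho_n^n$ by (13), and the upper bound is proved. Otherwise take $c_k=k-j\lfloor k/n\rfloor$. Each block $\{bn,\dots,bn+n-1\}$ visits each axis once. Let $k=bn+l$ with $b\ge1$ and $0\le l<n$.

- If $l\ge j$, the previous visit to the axis $c_k$ took place at $k-n-j=k-p-1$, so $k$ is fresh.
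- If $l<j$, it took place at $k'=k-j<bn$.

Therefore $a_{(b+1)n}\le(j+1)a_{bn}+n\log(1/\eta)$, and the r-order is at most $(j+1)^{1/n}$. This proves $t_{n,p}\le N^{1/n}$.

The first lower bound and the equality $t_{n,p}=\rho_n$ now follow from Theorem 4. For the remaining bound, note that $\rho_n^n=1/(\rho_n-1)>2$ for $n\ge2$. Hence $L=\lfloor N\rfloor$ satisfies $L\ge2$ and $L\ge2N/3$. Also

$$L\log L\le n\rho_n^n\log\rho_n\le n\rho_n^n(\rho_n-1)=n.$$

Theorem 4(a) with $m=n+L-2$ gives

$$t_{n,p}^{\,n}\ge L^{n/(n+L-1)}\ge L\exp(-L\log L/n)\ge N/5.\qquad\square$$

The quantity $t_{n,p}^{\,n}$ is the worst asymptotic factor by which $n$ evaluations multiply the number of correct digits. The equation $\rho_n^n(\rho_n-1)=1$ gives $\rho_n^n\sim n/\log n$. Up to constants, the factor thus grows linearly with the surplus $p-n$ until the surplus reaches $n/\log n$. Table 1 evaluates the bounds for $n=100$.

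| Population $p$ | 100 | 101 | 110 | 229 or more |
|---|---|---|---|---|
| $\log2/\log t_{n,p}$ | 100 to 101 | 63 to 65 | 27 to 31 | about 20.6 |

Table 1: Asymptotic worst-case number of evaluations per doubling of the number of correct digits, for $n=100$.

### 4.2 Behavior in presence of noise

**Theorem 9** *Let $p\ge n\ge2$ and $F(x)=x$. For every sufficiently small $\eta$ and every $\alpha\in(0,\eta]$, there is a run satisfying (P3), with $e_0\le\eta$ and $\|B_k^0-I\|\le C\eta$, such that*

$$\lim_{k\to\infty}e_k^{1/k}=\eta\,\alpha^{1-(n-1)/p}.$$

*Hence the exponent in (19) cannot be improved.*

**Proof.** Let $j=p-n+1$. Visit the axes in cyclic order. At every $(n-1)$-th visit, stay on the axis for $j+1$ steps. At the other visits, stay for one step.

Between two visits to the same axis there are $n-1$ other visits, exactly one of which is long. They occupy $n-1+j=p$ steps. So the first index of each visit is fresh, and every period of $p$ steps contains exactly $j$ repeats.

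Lemma 7(ii) applies with $e_0=\eta\alpha$. It gives $\|f_k-x_k\|\le2C\eta\alpha e_k\le\alpha e_k$ for small $\eta$. Since $\delta_k\to\alpha$, (20) gives $e_k^{1/k}\to\eta\alpha^{j/p}$. □

### 4.3 The update form with a constant tolerance

The following examples show why the conjecture needs additional hypotheses. They are described in the appendix.

**Proposition 10** *Consider the update form with exact values and any constant tolerance $\tau$.*

*(a) Replace (5) by bounded weights, as in assumption (A4) of Bierlaire et al. (2005), and require only $A_k+G_k\succeq\tau I$. For $F(x)=x$, there are starting data arbitrarily near $(x^*,J)$ from which the convergence is linear and not r-superlinear.*

*(b) Use the weights (5) and the spectral rule, with $n=2$ and $p\ge2$. For a certain quadratic $F$, there are starting data arbitrarily near $(x^*,J)$ for which $B_2$ is singular and $f_2\ne0$.*

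*(c) Use the same method with $n=p=2$. For a certain $F$ with Lipschitz Jacobian, there is a q-linearly convergent run which is not q-superlinear and has r-order $\sqrt2<\rho_2$.*

In (c) the stabilization vanishes from $k=2$ on, so the method is the sequential secant method. For the same $F$ and $p\ge6$, every q-linearly convergent run has r-order at least $\rho_2$, by Theorem 4.

## 5 Conclusion and perspectives

For linearly convergent runs of the least squares secant method, under the hypotheses of Theorem 4, a population of $3n$ iterates gives the order $\rho_n$ without any assumption of linear independence. Over the class of bounded a priori matrices, a population of $n$ guarantees only an order between $2^{1/(n+1)}$ and $2^{1/n}$. Under bounded proportional noise, the population sets the exponent of the worst linear rate. Both results favor a population larger than the value $\max(n,10)$ used in the original experiments when $n$ is large.

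Several questions remain open. We have not determined the worst order of the update form itself, or of the method with a constant a priori matrix, when $p$ is close to $n$. It may exceed $t_{n,p}$. The smallest $p$ with $t_{n,p}=\rho_n$ is located only within a factor of about two. Absolute noise and unbounded random noise are not covered.

## 6 Appendix

### 6.1 Proof of Lemma 1

We drop the index $k$. Let $W$ and $T$ have columns $\omega_is_i$ and $\omega_i(y_i-Js_i)$, and let $Z=(G^{1/2}\ \ W)$. Then $ZZ^T=A+G$, and (4) reads

$$EZZ^T=E^0G+TW^T=(E^0G^{1/2}\ \ T)Z^T.$$

So the rows of $EZ$ are the orthogonal projections of the rows of $(E^0G^{1/2}\ \ T)$ onto the row space of $Z$. This gives (9).

In the commuting case, let $v$ run through an orthonormal basis with $Av=av$ and $Gv=gv$. Put $\hat v=W^Tv/\sqrt a$ if $a>0$, and $\hat v=0$ otherwise. The nonzero vectors $\hat v$ are orthonormal, and $(a+g)Ev=gE^0v+\sqrt a\,T\hat v$. By the Cauchy–Schwarz inequality,

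$$\|Ev\|^2\le\frac g{a+g}\|E^0v\|^2+\frac{\|T\hat v\|^2}{a+g}.$$

Summing over $v$ gives (10). □

### 6.2 Proof of Lemma 2

The bounds on $\|s_i\|$ follow from $e_k\le re_i$. They imply

$$(1-r)^2e_i\delta_i\le1/\omega_i\le4e_i\delta_i. \tag{23}$$

By (7), $\|y_i-Js_i\|\le2(1+K)e_i\delta_i$. The bound on $R_k$ follows. □

### 6.3 Proof of Lemma 3

By (9) and Lemma 2, $\|E_k(A_k+G_k)^{1/2}\|_F\le C\beta_k$. With (6) and (23), this gives

$$\|E_k\|_F\le C\beta_k,\qquad\|E_ks_l\|\le C\beta_ke_l\delta_l\quad(l\in I_k).$$

Now $d_l=s_l-s_{l+1}$, with $s_k=0$, and $\|d_l\|\ge(1-r)e_l$. Hence $\|E_kz_l\|\le C\beta_k$ for $l\in I_k$. With $M=M(k-p,k-1)$, we get $\|E_kM^{1/2}\|_F\le C\beta_k$, and so

$$\|E_kd_k\|\le C\beta_ke_k\delta_k\,(z_k^TM^{-1}z_k)^{1/2}.$$

Part (a) follows from (8) and the identity

$$\frac{V(i,k)^2}{V(i,k-1)^2}=1+z_k^TM(i,k-1)^{-1}z_k. \tag{24}$$

The right side of (24) is nondecreasing in $i$. So (a) remains true with $k-p$ replaced by any $i\in I_k$. Multiply these inequalities for $k=i+1,\dots,i+m$ and use $V(i,i)\ge1/\delta_i$. This proves (b).

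On the orthogonal complement of $z_k,\dots,z_{k-l+2}$, the quadratic form of $M(i,k)$ is at most $1+(p+1)\delta_{k-l+1}^{-2}$ on unit vectors. Since all $\delta$'s are at most $2$, the Courant–Fischer theorem gives (c).

Finally, (c) gives $V(i,i+m)\le C/(\delta_{i+m}\cdots\delta_{i+m-n+1})$. Inserting this in (b) proves (d). □

### 6.4 Proof of Lemma 7

The constants in $O(\cdot)$ depend only on $n,p,\tau,\Lambda$. We have $\delta_k\le2\eta$ and $e_{k+1}\le\eta e_k$. We seek values $f_k=x_k+\xi_k$ with $\xi_k=\eta\delta_ke_kv_k$, where $|v|=\sup_k\|v_k\|$ is finite. Equation (2) becomes

$$x_{k+1}=E_k(x_k-x_{k+1})-\xi_k. \tag{25}$$

Fix $k$, and put $H=(A_k+G_k)^{-1}$, $w_i=\omega_i(x_i-x_k)$ and $b_i=\omega_i(\xi_i-\xi_k)$ for $i\in I_k$. Then

$$\omega_i=\frac{1+O(\eta)}{e_i\delta_i},\qquad b_i=\eta\big(v_i+O(\eta|v|)\big),\qquad E_k=E_k^0G_kH+\sum_{i\in I_k}b_iw_i^TH.$$

Since $\sum_i\|Hw_i\|^2\le n/\tau$, the last sum is $O(\eta|v|)$.

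*A nearly normal vector.* Define $\nu\in\mathbb R^n$ as follows. Its coordinate $c_k$ is $1$. For any other axis $c$ visited in $I_k$, its coordinate $c$ is $e_k/e_l$, where $l$ is the last visit to $c$ in $I_k$. Its remaining coordinates are $0$. Then $\|\nu\|=O(1)$ and $\nu^Tx_k=e_k$. We claim that

$$\nu^Tw_i=O(\eta)\qquad(i\in I_k,\ c_i\ne c_k). \tag{26}$$

Indeed, $\nu^Tw_i=\omega_ie_k(e_i/e_l-1)$, where $l$ is the last visit to $c_i$. This vanishes if $i=l$. Otherwise $l$ is a repeat with $l'\ge i$, so $e_k\le e_{l+1}\le\eta\delta_ie_l$, and (26) follows.

*Repeats.* At a repeat we take $B_k^0=I$. Let $\mathcal N=\{i\in I_k:c_i=c_k\}$. For $i\in\mathcal N$ we have $w_i=m_iu_{c_k}$ with $m_i=(1+O(\eta))/\delta_i$. Put $S=\sum_{i\in\mathcal N}m_i^2$.

The solution of least norm of $G_k^{1/2}g+\sum_i\lambda_iw_i=x_k$ has $\lambda_i=w_i^THx_k$. By the Cauchy–Schwarz inequality, (6) and (26), its squared norm satisfies

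$$x_k^THx_k\ge\frac{(\nu^Tx_k)^2}{\nu^T(A_k+G_k)\nu}\ge\frac{e_k^2}{S+O(1)}.$$

Another solution is given by $g=0$, $\lambda_i^0=e_km_i/S$ for $i\in\mathcal N$, and $\lambda_i^0=0$ otherwise. Its squared norm is $e_k^2/S$. By Pythagoras' theorem,

$$\|\lambda-\lambda^0\|=O(e_k/S)=O(\eta\,e_k\delta_{k'}).$$

Now $E_kx_k=\sum_i\lambda_ib_i$ and $E_kx_{k+1}=O(\eta|v|)\,e_{k+1}$. Dividing (25) by $e_{k+1}=\eta\delta_{k'}e_k$ gives

$$\sum_{i\in\mathcal N}\frac{m_i}{S\delta_{k'}}\,v_i-\frac{\delta_k}{\delta_{k'}}\,v_k+O(\eta|v|)=u_{c_{k+1}}. \tag{27}$$

The error term is linear in $v$, because $G_k$ depends only on the prescribed points.

Up to a further linear error $O(\eta|v|)$, the left side of (27) equals

$$(\mathcal Lv)_k=\begin{cases}v_{k'}&\text{in case (i),}\\ |\mathcal N|^{-1}\sum_{i\in\mathcal N}v_i-v_k&\text{in case (ii).}\end{cases}$$

Indeed, the $\delta_i$ decrease by a factor at most $\eta$ per step in case (i), and equal $\alpha(1+O(\eta))$ in case (ii).

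The operator $\mathcal L$ maps bounded sequences to bounded sequences indexed by the repeats. It has a linear right inverse of norm at most $p$. In case (i), this holds because $k\mapsto k'$ is injective. In case (ii), set $v_k=0$ at fresh indices and solve forward along each chain. For small $\eta$, a Neumann series therefore solves all the equations (27) simultaneously, with $|v|=O(1)$.

*Fresh indices.* Keep this $v$, and take $B_k^0=I+h\nu^T$ with $h$ to be chosen. With $d=x_k-x_{k+1}$, equation (25) reads

$$(\nu^TG_kHd)\,h=x_{k+1}+\xi_k-\sum_ib_iw_i^THd.$$

The right side is $O(\eta e_k)$. Since (26) now holds for every $i\in I_k$,

$$\nu^TG_kHd=\nu^Td-\sum_i(\nu^Tw_i)(w_i^THd)=e_k(1+O(\eta)).$$

So there is a solution $h=O(\eta)$. This choice affects no other step.

At every step we now have $E_k=O(\eta)$. Thus $B_k$ is invertible, and (2) produces the points (20). □

### 6.5 Description of the examples in Proposition 10

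**(a)** Let $B_0=(1+\eta)I$ with $0<\eta\le1/5$. As long as $\|B_k-B_0\|\le\eta/2$, the relation $x_{k+1}=B_k^{-1}(B_k-I)x_k$ gives $\eta e_k/3\le e_{k+1}\le e_k/2$. By (4),

$$B_k-B_{k-1}=(I-B_{k-1})A_k(A_k+G_k)^{-1}.$$

Bounded weights give $\sum_k\|A_k\|=O(e_0^2)$. For small $e_0$, induction therefore shows that $\|B_k-B_0\|\le\eta/2$ for all $k$.

**Starting data for (b) and (c).** With the spectral rule and small $\|d_0\|$, the matrix $B_1$ is Broyden's update $B_0+f_1d_0^T/\|d_0\|^2$. Let $x_0,x_1,x_2$ be non-collinear points in the plane, and put $\vartheta=d_0^Td_1/\|d_0\|^2$. Suppose that $f_0,f_1$ are independent and $\vartheta\ne-1$. Then the equations

$$B_0d_0=-f_0,\qquad B_0d_1=-(1+\vartheta)f_1 \tag{28}$$

define a matrix $B_0$ for which $B_0$ and $B_1$ are nonsingular and the first three iterates are $x_0,x_1,x_2$.

Below, $\kappa=\sqrt{2\tau}$. We use the inequality $\lambda_{\min}(A)\ge\det A/\operatorname{tr}A$ for positive definite $2\times2$ matrices.

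**(b)** Let $F(\zeta_1,\zeta_2)=(\zeta_1,\ \zeta_2-\kappa\zeta_1^2)$ and $(\sigma_0,\sigma_1,\sigma_2)=(\epsilon,\epsilon^2,0)$. Take

$$x_i=(\sigma_i,\ \kappa\sigma_i^2-\kappa\epsilon^3),\qquad\text{so that}\qquad f_i=(\sigma_i,-\kappa\epsilon^3).$$

With $\vartheta_0=\epsilon/(1-\epsilon)$, we have $\vartheta=\vartheta_0+O(\epsilon^3)$ and $d_1-\vartheta_0d_0=(0,\kappa\epsilon^3)$. By (28), $B_0$ maps this vector to $(0,\kappa\epsilon^3)+O(\epsilon^5)$. Together with $B_0d_0=-f_0$, this gives $B_0=I+O(\epsilon)$.

At $k=2$, $\omega_is_i=-(1+O(\epsilon^2))(1/\sigma_i,\ \kappa)$ for $i=0,1$. So $\det A_2/\operatorname{tr}A_2\to\kappa^2>\tau$ as $\epsilon\to0$. Hence $G_2=0$ for small $\epsilon$, and $B_2$ satisfies both secant equations. Its second row is then zero, while $f_2\ne0$.

**(c)** Index the two coordinate vectors $u_m$ modulo $2$. Take $\epsilon_0$ small, and put

$$\epsilon_{m+1}=\kappa\epsilon_m^2,\qquad q_m=\kappa\epsilon_m,\qquad\theta_m=2q_m^3,\qquad x_{2m}=\epsilon_mu_m,\qquad x_{2m+1}=\tfrac12\epsilon_mu_m.$$

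These points satisfy the affine relations

$$\begin{aligned}x_{2m+3}&=\tfrac12x_{2m+2}+x_{2m+1}-\tfrac12x_{2m},\\ x_{2m+4}&=\theta_mx_{2m+1}+(1-\theta_m)(2x_{2m+3}-x_{2m+2}).\end{aligned} \tag{29}$$

By the contraction principle, there is a bounded solution of

$$h_m=u_{m+1}-2q_m^2u_m+q_m^2h_{m+1}+(1-\theta_m)q_m^3h_{m+2}.$$

The vectors $g_m=u_m+q_mh_m$ then satisfy $g_m=(1-\theta_m)g_{m+2}+q_mg_{m+1}$. Set

$$f_{2m}=\epsilon_mg_m,\qquad f_{2m+1}=\tfrac12(f_{2m}-f_{2m+2}).$$

We have $f_k-x_k=O(e_k^2)$, so (21) supplies $F$.

Both right sides of (29) vanish when the $x$'s are replaced by the $f$'s. Any three consecutive $f$'s span the plane, and the coefficients of these dependencies sum to one. So the affine interpolant at three consecutive iterates is nonsingular and vanishes at the next iterate.

It remains to check that the method interpolates. For $k=2m+2$, the two vectors $-\omega_is_i$ have coordinates

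$$(1+O(q_m^2))\,(1/\epsilon_m,\,-\kappa)\qquad\text{and}\qquad(1+O(q_m^2))\,(2/\epsilon_m,\,-4\kappa)$$

in the basis $u_m,u_{m+1}$. Hence $\det A_k/\operatorname{tr}A_k=(\tfrac45+O(q_m))\kappa^2>\tau$. For $k=2m+3$, the two vectors are nearly orthogonal and have norms at least $1/\epsilon_m$. So $G_k=0$ for all $k\ge2$, and (28) starts the run.

Finally, $e_{2m+1}=e_{2m}/2$ and $\epsilon_{m+1}=\kappa\epsilon_m^2$. The run is therefore q-linear, not q-superlinear, and has r-order $\sqrt2$. □

## References

Barnes, J. G. P. (1965). An algorithm for solving nonlinear equations based on the secant method, *Computer Journal* **8**: 66–72.

Bierlaire, M., Crittin, F. and Thémans, M. (2005). A multi-iterate method to solve systems of nonlinear equations, Report RO-060105, Ecole Polytechnique Fédérale de Lausanne.

Birgin, E. G. and Martínez, J. M. (2020). Secant acceleration of sequential residual methods for solving large-scale nonlinear systems of equations, arXiv:2012.13251.

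Broyden, C. G. (1965). A class of methods for solving nonlinear simultaneous equations, *Mathematics of Computation* **19**: 577–593.

Broyden, C. G., Dennis, J. E. and Moré, J. J. (1973). On the local and superlinear convergence of quasi-Newton methods, *Journal of the Institute of Mathematics and its Applications* **12**: 223–245.

Burdakov, O. P. (1983). Stable versions of the secants method for solving systems of equations, *USSR Computational Mathematics and Mathematical Physics* **23**(5): 1–10.

Byrd, R. H. and Nocedal, J. (1989). A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM Journal on Numerical Analysis* **26**: 727–739.

Eyert, V. (1996). A comparative study on methods for convergence acceleration of iterative vector sequences, *Journal of Computational Physics* **124**: 271–285.

Gay, D. M. (1979). Some convergence properties of Broyden's method, *SIAM Journal on Numerical Analysis* **16**: 623–630.

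Gay, D. M. and Schnabel, R. B. (1978). Solving systems of nonlinear equations by Broyden's method with projected updates, in *Nonlinear Programming 3*, Academic Press, pp. 245–281.

Gragg, W. B. and Stewart, G. W. (1976). A stable variant of the secant method for solving nonlinear equations, *SIAM Journal on Numerical Analysis* **13**: 889–903.

Johnson, D. D. (1988). Modified Broyden's method for accelerating convergence in self-consistent calculations, *Physical Review B* **38**: 12807–12813.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Annals of Statistics* **10**: 154–166.

Martínez, J. M. (1978). On the order of convergence of Broyden–Gay–Schnabel's method, *Commentationes Mathematicae Universitatis Carolinae* **19**: 107–118.

Martínez, J. M. (1979). Three new algorithms based on the sequential secant method, *BIT* **19**: 236–243.

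Ortega, J. M. and Rheinboldt, W. C. (1970). *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York.

Rodomanov, A. and Nesterov, Y. (2021). New results on superlinear convergence of classical quasi-Newton methods, *Journal of Optimization Theory and Applications* **188**: 744–769.

Schnabel, R. B. and Eskow, E. (1991). A new modified Cholesky factorization, *SIAM Journal on Scientific and Statistical Computing* **11**: 1136–1158.

Vanderbilt, D. and Louie, S. G. (1984). Total energies of diamond (111) surface reconstructions by a linear combination of atomic orbitals method, *Physical Review B* **30**: 6118–6130.

Wolfe, P. (1959). The secant method for simultaneous nonlinear equations, *Communications of the ACM* **2**(12): 12–13.
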